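\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\mudata}{\mu_{\mathrm{data}}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Bad}{Bad}

\title{How Coarse Can a Score Be? Optimal\\ Uniform Sampling under the Manifold Hypothesis}
\author{Claude}
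\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Shen, Hsieh and He showed that a score at noise level $\sigma$ yields
asymptotically \textbf{uniform samples on the data manifold} when its supremum
error is $o(\sigma^\beta)$ for some $\beta>-2$. Their theorem has no rate, and for
non-gradient scores it assumes a WKB form of the stationary density. We determine
how much score accuracy this task requires.
i)~Their conclusion holds without the WKB assumption, with an explicit rate, for
every error of order $o(\sigma^{-2})$.
ii)~A new sampler tolerates \textbf{any fixed relative error below $100\%$} plus an
additive error $E$. After $O(\log^2(1/\sigma))$ score evaluations it is within
$O(\sigma^2(1+E))$ of the uniform distribution in $\infty$-Wasserstein distance. This
rate is \textbf{optimal among all algorithms} for $1\le E\le c\sigma^{-2}$.
iii)~If the error is measured in $L^p$ under the noisy data distribution, the
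\textbf{sharp threshold} on $C^k$ manifolds is $\sigma^{-1+1/(kp)}$. For the score
matching norm and $C^4$ manifolds this is $\sigma^{-7/8}$.
The sampling guarantees in ii) and iii) extend to Bayesian posteriors with a
uniform prior.
\end{abstract}

\section{Introduction}

\emph{Score learning} gives access to a data distribution $\mudata$ on $\R^d$
through an approximation $s$ of
\begin{equation}\label{eq:score}
 s^*:=\nabla\log p_\sigma,\qquad p_\sigma:=\text{density of }X+\sigma Z,\qquad
 X\sim\mudata,\ Z\sim\mathcal N(0,I)\text{ independent}.
\end{equation}
Suppose that $\mudata$ is supported on a manifold $\cM$. \citet{li2025} showed that
$\cM$ enters $\log p_\sigma$ at order $\sigma^{-2}$, and the density on $\cM$ only
at order one. Their main algorithmic result (Theorems~5.1 and~5.2 there) concerns the
Tempered Score (TS) Langevin dynamics
\begin{equation}\label{eq:ts}
 dX_t=\lambda\,s(X_t)\,dt+\sqrt2\,dW_t .
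\end{equation}
Let $\cM$ be $C^4$, let $|s-s^*|=o(\sigma^\beta)$ uniformly near $\cM$ with
$\beta>-2$, and let $\lambda=\sigma^\alpha$ with $\max\{-\beta,0\}<\alpha<2$. Assume
that the stationary law concentrates in a fixed tube around $\cM$. They prove that it
converges weakly to the uniform distribution $\nu_\cM$, provided that $s$ is a
gradient or that the stationary density has a WKB form.

This leaves three questions. Is the WKB assumption needed? How accurately can
$\nu_\cM$ be sampled at a given score error? And, as they ask in their conclusion,
can the supremum norm be replaced by the $L^2$ norm that training controls? We
answer all three.
\begin{itemize}
\item Theorem~\ref{thm:ts} removes the WKB assumption and gives a rate for TS
Langevin. Example~\ref{ex:ts} shows the limits of these dynamics: a small relative
error, or a superpolynomially small $L^2$ error, can change their limit.
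\item Theorem~\ref{thm:main}, our main result, introduces a sampler that needs only
\[
 |s-s^*|\le\kappa|s^*|+E\quad\text{near }\cM,\qquad \kappa<1 .
\]
Away from $\cM$ this allows errors of order $\sigma^{-2}$, the order of the score
itself. On any $C^2$ manifold, the output can be coupled with an \emph{exactly}
uniform point at distance $O(\sigma^2(1+E))$ almost surely. No algorithm has
worst-case error below order $\sigma^2E$.
\item Theorem~\ref{thm:lp} shows that an $L^p(p_\sigma)$ error
$o(\sigma^{-1+1/(kp)})$ and one data point suffice on $C^k$ manifolds. At a constant
multiple of $\sigma^{-1+1/(kp)}$ every algorithm fails. The separation between
geometry and density therefore survives in $L^2$, with an exponent that depends on
the smoothness of $\cM$ and not on its dimension.
\end{itemize}

\subsection{Related Work}

\paragraph{Geometry from coarse scores.}
The closest work is \citet{li2025}, to which the problem and the idea of rate
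separation are due. \citet{shen2026} prove finite-sample coverage of $\cM$ from
coarse scores, that is, lower bounds up to a constant factor on the mass of small
balls. \citet{kharitenko2025} optimize over $\cM$ with a denoiser whose values and
Jacobian are both uniformly accurate. \citet{desanti2025} explore $\cM$ by fine-tuning
a diffusion model. We assume nothing about derivatives of $s$ and do no retraining.
Further expansions of the exact score appear in \citet{liyao2026} and
\citet{brosse2026}. Our Lemma~\ref{lem:denoiser} is an elementary estimate of this
known type.

\paragraph{Langevin dynamics with $L^2$ score error.}
\citet{cao2026} show that a small $L^p$ error can make Langevin dynamics fail in high
dimension. Positive results bound the chance of visiting the set where the score is
inaccurate \citep{lee2022}, or start from data \citep{koehler2023}. We use both
ideas. Our $L^p$ lower bound builds on the blindness of scores to isolated components
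\citep{wenliang2020}, which we quantify for two manifolds that share a piece.

\paragraph{Sampling and estimation on manifolds.}
For an explicitly known manifold, sampling by the area formula is classical
\citep{diaconis2013}, as are tangent proposals followed by a projection
\citep{zappa2018}. Our walk combines these ingredients. The contribution lies in its
implementation from an inexact score and in the sharp error analysis. Given many
i.i.d.\ samples, local polynomials estimate $\cM$ \citep{aamari2019} and its volume
measure \citep{divol2022}. We use such fits along a ray, as in numerical
continuation \citep{allgower1990}.

\paragraph{Proof techniques.}
Theorem~\ref{thm:ts} combines test functions that are constant along a strong drift
\citep{katzenberger1991} with a Poisson equation \citep{mattingly2010}.
Theorem~\ref{thm:stability} uses the telescoping argument for perturbed Markov chains
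(see \citealp{rudolf2018}). It then passes from a negative Sobolev norm to a transport
distance, as \citet{peyre2018} does for $W_2$.

\section{Preliminaries and Notation}

Fix integers $1\le n<d$ and $k\ge2$, and numbers $0<\tau\le1\le L$. For an
$n$-dimensional submanifold $\cM\subset\R^d$, write $\vol$ for its volume measure and
$\nu_\cM=\vol/\vol(\cM)$. Let $\dist(z)$ be the distance to $\cM$, $P(z)$ the nearest
point of $\cM$, and $T(r)=\{\dist<r\}$. The orthogonal projection onto the normal space
at $x\in\cM$ is $\Pi_x^\perp$. A \emph{frame} is a matrix $F\in\R^{d\times n}$ with
orthonormal columns $F_i$. We put $\Pi_F^\perp=I-FF^\top$ and
$\angle(F,x)=\|\Pi_x^\perp F\|$, the sine of the largest angle between the range of $F$
and the tangent space.

\begin{assumption}[The class $\cP_k$]\label{ass}
The support of $\mudata$ is a compact, connected, $n$-dimensional $C^k$ submanifold
$\cM$ without boundary, and the following hold.
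\begin{enumerate}
\item The reach of $\cM$ is at least $\tau$, and $\vol(\cM)\le L$.
\item Whenever $x\in\cM$ and $\angle(F,x)\le1/4$, there is a $C^k$ map
$f:B^n(0,\tau)\to\ker F^\top$ with $f(0)=0$, $\|\nabla f\|\le1$ and
$\|\nabla^jf\|\le L$ for $2\le j\le k$, whose graph $\{x+Fu+f(u)\}$ lies in $\cM$ and
contains $\cM\cap B(x,\tau)$.
\item The density $\pdata=d\mudata/d\vol$ is positive and $\log\pdata$ is $L$-Lipschitz.
\end{enumerate}
\end{assumption}

By compactness and the inverse function theorem, every positive $C^1$ density on a
compact connected $C^k$ submanifold satisfies this for some $\tau,L$. For connected
$\cM$, the setting of \citet{li2025} is thus contained in the case $k=4$. In lower
bounds we take $1/\tau$ and $L$ larger than a constant depending on $n,d,k$, so that
the class contains small perturbations of the unit sphere. Set
$r_0=\min\{\tau,1/L\}/8$.

Positive constants $c,C$ may change from line to line. They depend only on
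$n,d,k,\tau,L$ and on the fixed parameters $\kappa,r,p$ of the statement at hand.
Algorithms know these parameters, the noise level $\sigma$ and the error bound $E$.
Besides the Wasserstein distances $W_1\le W_\infty$ we use
\[
 \mathsf W(\pi,\nu)=\inf\{\E\min(1,|X-Y|):X\sim\pi,\ Y\sim\nu\},
\]
which metrizes weak convergence.

\subsection{Score Oracles and Denoisers}

A score oracle is a fixed Borel map $s:\R^d\to\R^d$, given at a single noise level.
Its denoiser is $D(z)=z+\sigma^2s(z)$. The exact denoiser $D^*(z)=z+\sigma^2s^*(z)$ is
the posterior mean $\E[X\mid X+\sigma Z=z]$. We treat the variance-exploding
smoothing~\eqref{eq:score}. The variance-preserving density is
$a^{-d}p_{\sigma/a}(\cdot/a)$ with $a=\sqrt{1-\sigma^2}$, so that case reduces to ours
by rescaling.

\section{Central Insight: Volume Can Be Sampled in Inaccurate Charts}\label{sec:insight}

Our sampler uses the score only to locate points of $\cM$. It then computes the volume
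element from those points. Fix a slope $\gamma\le1/(4n)$ and a step size
$\rho\le\min\{\tau,\gamma/L\}/12$, both independent of $\sigma$. A \emph{state} is a pair
$(\hat x,F)$ of a point and a frame. It is \emph{$t$-accurate with anchor} $x\in\cM$ if
$|\hat x-x|\le t$ and $\angle(F,x)\le\gamma/4$. Near a $\rho$-accurate state, $\cM$ is a
graph (Appendix~\ref{app:prelim}):
\begin{equation}\label{eq:chart}
 \Phi(u)=\hat x+Fu+f(u),\qquad F^\top f=0,\qquad\|\nabla f\|\le\gamma,\qquad|u|\le5\rho .
\end{equation}
A \emph{local solver} takes a state and a point $u$. It returns estimates $\hat f(u)$
of $f(u)$ and $\hat G$ of $\nabla f(u)$, with $F^\top\hat f(u)=0$ and $F^\top\hat G=0$. Let
\[
 B=B^n(0,2\rho),\qquad K(z)=(1-|z|/\rho)_+,\qquad J(G)=\sqrt{\det(I+G^\top G)} .
\]

\noindent\textbf{The graph walk.} Repeat the following $N$ times and output $\hat x$.
\begin{enumerate}
\item Draw $u$ uniformly from $B$, call the solver, and set $\hat y=\hat x+Fu+\hat f(u)$.
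\item With probability $\min\{1,\frac12K(\hat y-\hat x)J(\hat G)\}$, move to $(\hat y,F')$,
where $F'$ is the Gram--Schmidt orthonormalization of $F+\hat G$. Otherwise keep the state.
\end{enumerate}
Anchors are used only in the analysis. When a move is accepted, the new anchor is
$\Phi(u)$. An \emph{exact step} instead moves the anchor $x$ to $\Phi(u)$ with
probability $\frac12K(\Phi(u)-x)J(\nabla f(u))$.

\begin{proposition}\label{prop:exact}
From any $\rho$-accurate state with anchor $x$, the anchor after an exact step has a
law $Q(x,\cdot)$ that depends only on $x$. The kernel $Q$ is reversible for $\nu_\cM$,
and $\|Q^N(x,\cdot)-\nu_\cM\|_{\mathrm{TV}}\le Ce^{-cN}$.
\end{proposition}

So errors in the frame cost nothing, and logarithmically many steps suffice. The
difficulty is the Jacobian. If $f$ is known to accuracy $\varepsilon$, finite
differences give $\nabla f$ only to accuracy $\sqrt\varepsilon$. However, the leading
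part of this error is a \emph{discrete derivative}. After summation by parts, its effect
on averages over $u$ is $O(\varepsilon)$. This cancellation gives the optimal rate in
Section~\ref{sec:main}.

\section{The Existing Sampler: Tempered Scores without the WKB Assumption}

We first strengthen the theorem of \citet{li2025} for their own algorithm. The proof
is in Appendix~\ref{app:ts}.

\begin{theorem}\label{thm:ts}
Let $\mudata\in\cP_4$ and $0<r\le r_0$, and suppose $|s-s^*|\le E$ on $T(r)$. For every
$\lambda>0$, every stationary distribution $\pi$ of~\eqref{eq:ts} satisfies
\[
 \mathsf W(\pi,\nu_\cM)\le C\Big(\frac{\sigma}{\sqrt\lambda}+\sqrt\lambda+\lambda E\Big)
 +\pi\big(T(r)^c\big),
\]
where $C$ may also depend on $\cM$.
\end{theorem}

The last term tends to zero under the concentration hypothesis of \citet{li2025}. The
other terms vanish in their range of $\alpha$ and $\beta$. They also vanish for every
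$E=o(\sigma^{-2})$ if $\lambda=\sigma/\sqrt{1+E}$. Neither a gradient structure nor
uniqueness of $\pi$ is required.

TS Langevin weighs each part of $\cM$ by the width of the potential well above it. This
makes it sensitive to relative errors. Its samples also lie at distance
$\sigma/\sqrt\lambda\gg\sigma$ from $\cM$, where $p_\sigma$ has almost no mass.

\begin{example}\label{ex:ts}
Let $\mudata$ be uniform on the unit circle in $\R^2$. Let $\lambda=\sigma^\alpha$ with
$0<\alpha<2$, and fix $0<a<1/2$. Put
\[
 s=s^*-\sigma^{-2}\nabla U,\qquad
 U(x)=\tfrac a2\sin(x_1)\big(\dist(x)-\sigma^{1-\alpha/4}\big)_+^2 .
\]
For small $\sigma$ we have $|s-s^*|\le2a|s^*|$ on $T(r_0)$. For each $p<\infty$,
$\|s-s^*\|_{L^p(p_\sigma)}$ decays faster than any power of $\sigma$. Yet the stationary
law of~\eqref{eq:ts} converges to the density proportional to $(1+a\sin x_1)^{-1/2}$.
\end{example}

\section{Optimal Geometric Learning: Uniform Samples under Constant Relative Error}
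\label{sec:main}

The graph walk does not have this sensitivity. Our main theorem is proved in
Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Fix $0\le\kappa<1$ and $0<r\le r_0$. An instance consists of $\mudata\in\cP_2$, a starting
point $x_0\in T(r)$, and an oracle satisfying
\begin{equation}\label{eq:relative}
 |s(z)-s^*(z)|\le\kappa|s^*(z)|+E\qquad\text{for all }z\in T(r).
\end{equation}
Suppose that $\varepsilon:=\sigma^2(1+E)\le c$.
\begin{enumerate}
\item \textbf{Uniform sampling.} An implementation of the graph walk makes at most
$C\log^2(1/\varepsilon)$ oracle calls, and on every instance its output law $\pi$ satisfies
\[
 W_\infty(\pi,\nu_\cM)\le C\sigma^2(1+E).
\]
\item \textbf{Optimality.} Every algorithm, even one that reads the whole function $s$,
has $W_1(\pi,\nu_\cM)\ge c\,\sigma^2E$ on some instance.
\item \textbf{Separation from density learning.} Every such algorithm has
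$W_1(\pi,\mudata)\ge c\min\{1,E\}$ on some instance.
\end{enumerate}
Parts 2 and 3 already hold for $\kappa=0$ and gradient oracles.
\end{theorem}

For $1\le E\le c\sigma^{-2}$, the minimax error for the uniform distribution is therefore
$\Theta(\sigma^2E)$ in every Wasserstein distance from $W_1$ to $W_\infty$. For the data
distribution it is $\Theta(1)$; part~3 is a quantitative form of the non-recovery statement
in Theorem~4.1 of \citet{li2025}. The relative error affects only the constants. The
condition $\kappa<1$ cannot be weakened, because $s\equiv0$ satisfies~\eqref{eq:relative}
with $\kappa=1$ for every data distribution.

Part 1 is a guarantee for a finite algorithm, so there is no further discretization
error. It also makes no assumption on $s$ outside the tube. A single starting point in
the tube replaces the hypothesis that a stationary law concentrates there.

\section{The Sharp Threshold for Score Matching Error}\label{sec:lp}

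The excess risk of denoising score matching is $\|s-s^*\|^2_{L^2(p_\sigma)}$. A bound on
it allows $s$ to be arbitrary on small sets, including near any prescribed starting point.
We therefore start from one held-out sample $x_0\sim\mudata$. Let $\pi_{x_0}$ be the
output law \emph{given} $x_0$. We require this conditional law to be nearly uniform, so
one data point can be reused for arbitrarily many samples.

\begin{theorem}\label{thm:lp}
Fix $k\ge2$ and $1\le p<\infty$. An instance consists of $\mudata\in\cP_k$ and an oracle
with $\|s-s^*\|_{L^p(p_\sigma)}\le E$. Put $E_*=\sigma^{-1+1/(kp)}$.
\begin{enumerate}
\item \textbf{Below the threshold.} Suppose $\eta:=(E/E_*)^p+\sigma^{1-1/k}\le c$. An
implementation of the graph walk makes at most $C\sigma^{-1/k}\log^2(1/\sigma)$ oracle
calls, and on every instance
\[
 \E_{x_0\sim\mudata}\,\mathsf W(\pi_{x_0},\nu_\cM)\le C\eta\log(1/\eta).
\]
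\item \textbf{Above the threshold.} Suppose $E\ge CE_*$ and $\sigma\le c$. Consider any
rule that maps the whole function $s$ and $m$ i.i.d.\ data points to a probability
measure $\pi$. On some instance with a gradient oracle,
$\E\,\mathsf W(\pi,\nu_\cM)\ge c\,2^{-m}$.
\end{enumerate}
\end{theorem}

For $p=2$ the threshold is $\sigma^{-3/4}$ on $C^2$ manifolds and $\sigma^{-7/8}$ on $C^4$
manifolds. So a diverging score matching error is compatible with uniform sampling, but the
tolerance $o(\sigma^{-2})$ does not carry over to $L^2$.

The exponent has a geometric meaning. An $L^p$ error $E$ can spoil the $\sigma$-tube over a
fraction $(\sigma E)^p$ of $\cM$. A $C^k$ graph can be extrapolated to accuracy $\sigma$
over a distance of order $\sigma^{1/k}$. A proposal of constant length thus needs about
$\sigma^{-1/k}$ local fits, and all are likely to succeed when
$(\sigma E)^p\ll\sigma^{1/k}$. Conversely, two $C^k$ manifolds can branch apart across a
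strip of width $\sigma^{1/k}$, and one oracle can be accurate for both outside that strip.
Appendix~\ref{app:lp} gives the proofs.

\section{Bayesian Inverse Problems with a Uniform Prior}

Let $v$ be a negative log-likelihood. Under the prior $\nu_\cM$, the posterior is
$\nu_v\propto e^{-v}\vol$. \citet[Theorem~6.1]{li2025} obtain weak convergence to $\nu_v$
under their WKB assumption. The graph walk gives rates, and it does not use $\nabla v$.

\begin{theorem}\label{thm:bayes}
Let $v:\R^d\to[0,L]$ be Borel and $L$-Lipschitz on $T(r)$. In the graph walk, replace
$K(\hat y-\hat x)$ by $K(\hat y-\hat x)e^{-v(\hat y)}$. Then part~1 of
Theorem~\ref{thm:main} and part~1 of Theorem~\ref{thm:lp} hold with $\nu_v$ in place of
$\nu_\cM$.
\end{theorem}

\section{Conclusion}

A supremum score error $E\ge1$ costs $\Theta(\sigma^2E)$ in uniform sampling, and a fixed
relative error below one costs only a constant factor. Under $L^p$ error, the task changes
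from possible to impossible at order $\sigma^{-1+1/(kp)}$. One random walk attains both
results, with two different local solvers.

\textbf{Limitations and future work.}
a)~We do not track the dependence on the dimensions. In particular, the initial frame is
found by a search whose size is exponential in them.
b)~Unlike TS Langevin, the walk must know $n$ and bounds on the geometry.
c)~All results assume that $\cM$ is connected.
d)~We do not claim that the rate in Theorem~\ref{thm:ts}, or the rate below the threshold in
Theorem~\ref{thm:lp}, is optimal.
e)~The lower bounds concern a single noise level.
f)~We have not tested the walk on trained models.

\appendix

\section{Additional Notation and Preliminaries}\label{app:prelim}

Integrals over $\cM$ are with respect to $\vol$ unless stated otherwise. For a Lipschitz
function on $\cM$, put $\|\varphi\|_{1,1}=\|\varphi\|_1+\|\nabla\varphi\|_1$, where the
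gradient is intrinsic. We write $\nu\varphi=\int\varphi\,d\nu$, and $\|\varphi\|_\infty$ is
the supremum norm.

\subsection{Local Geometry}

Assumption~\ref{ass} gives $\vol(\cM\cap B(z,t))\le Ct^n$ for all $z\in\R^d$ and $t>0$. It also
gives $\vol(\cM\cap B(x,t))\ge c\min\{t,\tau\}^n$ for $x\in\cM$. Hence, for $t\le\tau$, at most
$Ct^{-n}$ balls of radius $t$ centered on $\cM$ cover $\cM$. By connectedness the diameter is
at most $C$, and so $c\le\pdata\le C$. A graph over a tangent plane has $|f(u)|\le L|u|^2/2$.
Therefore
\begin{equation}\label{eq:dist}
 \big|\dist(x+te)-t|\Pi_x^\perp e|\big|\le Ct^2\qquad(x\in\cM,\ |e|=1,\ 0\le t<\tau/2).
\end{equation}

Let $(\hat x,F)$ be $t$-accurate with anchor $x$, where $t\le\rho$. Let $f_0$ be the map that
Assumption~\ref{ass} associates with $(x,F)$. The angle condition gives
$\|\nabla f_0(0)\|\le\gamma/2$, so $\|\nabla f_0(u)\|\le\gamma$ for $|u|\le6\rho$. The map
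\[
 f(u)=\Pi_F^\perp(x-\hat x)+f_0\big(u+F^\top(\hat x-x)\big)
\]
then satisfies~\eqref{eq:chart} and $\|\nabla^jf\|\le L$ for $2\le j\le k$. Moreover,
\begin{equation}\label{eq:chartfacts}
 |f(0)|\le2t,\qquad1\le J(\nabla f)\le3/2,\qquad\cM\cap B(x,\rho)\subset\Phi(B).
\end{equation}
If $F^\top\hat G=0$, every unit vector in the range of $F+\hat G$ has the form $(F+\hat G)a$ with
$|a|\le1$. The vector $(F+\nabla f(u))a$ is tangent at $\Phi(u)$. So the new frame of the walk
satisfies
\begin{equation}\label{eq:newframe}
 \angle(F',\Phi(u))\le\|\hat G-\nabla f(u)\| .
\end{equation}

\begin{lemma}\label{lem:proj}
Let $z=\hat x+Fu+\zeta$, where $|u|\le4\rho$, $F^\top\zeta=0$ and $|\zeta-f(u)|\le\rho$. Then
$\dist(z)\le|\zeta-f(u)|$ and
\[
 \big|\Pi_F^\perp(D(z)-\hat x)-f(u)\big|\le|D(z)-P(z)|+\gamma|\zeta-f(u)| .
\]
\end{lemma}

\begin{proof}
We have $|P(z)-z|\le|\Phi(u)-z|=|\zeta-f(u)|\le\rho$. Hence $P(z)\in B(x,\tau)$, so $P(z)$ lies on
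the graph. Its coordinate $u'$ satisfies $|u'-u|=|F^\top(P(z)-z)|\le|\zeta-f(u)|$. Finally
$\Pi_F^\perp(P(z)-\hat x)=f(u')$ and $|f(u')-f(u)|\le\gamma|u'-u|$.
\end{proof}

\subsection{The Exact Denoiser}

\begin{lemma}\label{lem:denoiser}
Let $\mudata\in\cP_2$, $\sigma\le c$ and $\dist(z)\le2r_0$. Then
\[
 c\le\frac{p_\sigma(z)}{\sigma^{n-d}e^{-\dist(z)^2/2\sigma^2}}\le C,\qquad
 |D^*(z)-P(z)|\le C\big(\sigma^2+\sigma\dist(z)\big),\qquad\|\nabla s^*(z)\|\le C\sigma^{-2}.
\]
\end{lemma}

\begin{proof}
Put $x=P(z)$ and $\xi=z-x$. Use the graph $y=x+Fu+f(u)$ over the tangent plane at $x$. The
posterior given $z$ is proportional to
\[
 e^{-(|z-y|^2-|\xi|^2)/2\sigma^2}\,\frac{\pdata(y)}{\pdata(x)}\,\vol(dy).
\]
Off the graph we have $|y-x|\ge\tau$, hence $|z-y|^2-|\xi|^2\ge\tau^2/2$. That part contributes
$O(e^{-c/\sigma^2})$ to every integral below. On the graph, the measure is
$e^{-|u|^2/2\sigma^2}H(u)\,du$, where
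\[
 H(u)=\exp\Big(\frac{2\langle\xi,f(u)\rangle-|f(u)|^2}{2\sigma^2}\Big)
 \frac{\pdata(y)}{\pdata(x)}J(\nabla f(u)).
\]
Since $|f(u)|\le L|u|^2/2$ and $|\xi|\le1/(4L)$, we have $H\ge c$ for $|u|\le\sigma$, and
\[
 H(u)\le Ce^{|u|^2/8\sigma^2},\qquad
 |H(u)-1|\le C\Big(|u|+\frac{|\xi||u|^2+|u|^4}{\sigma^2}\Big)e^{|u|^2/8\sigma^2}.
\]
The total mass is therefore of order $\sigma^n$, which is the first claim. The posterior means of
$|f(u)|$ and $|y-x|^2$ are $O(\sigma^2)$. As $\int_{|u|<\tau}u\,e^{-|u|^2/2\sigma^2}du=0$, the
bound on $H-1$ shows that the posterior mean of $u$ is $O(\sigma^2+\sigma|\xi|)$. This proves the
second claim. The third follows from $\nabla s^*=-\sigma^{-2}I+\sigma^{-4}\Sigma$, where $\Sigma$
is the posterior covariance.
\end{proof}

\section{Proofs of Main Theorems}

We analyze the graph walk with the weight $w=e^{-v}$ and the target $\nu=\nu_v$. The acceptance
probability of an exact step then contains the factor $w(\Phi(u))$. The case $v=0$ gives
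Proposition~\ref{prop:exact} and the upper bounds in Theorems~\ref{thm:main}
and~\ref{thm:lp}. The general case gives Theorem~\ref{thm:bayes}.

\subsection{A General Framework for Perturbed Walks}

In this subsection, constants may also depend on $\rho$ and on the number $A$ below. Consider an
adapted process on $\cM$ that starts at a fixed point $X_0$. Suppose that, given the past up to
time $j$, the point $X_{j+1}$ has law
\begin{equation}\label{eq:process}
 \hat q_j(y)\vol(dy)+\Big(1-\int\hat q_j\Big)\delta_{X_j},\qquad\text{where}\qquad
 A^{-1}\one_{\{|y-X_j|\le\rho/2\}}\le\hat q_j(y)\le A .
\end{equation}
The function $\hat q_j$ may depend on the entire past.

\begin{lemma}\label{lem:doeblin}
There is $m_0\le C$ such that the law of $X_{j+m_0}$, given the past up to time $j$, is at least
$c\nu$. Also $\law(X_j)\le C\vol+(1-c)^j\delta_{X_0}$.
\end{lemma}

\begin{proof}
Cover $\cM$ by $m_0\le C$ open balls of radius $\rho/8$ centered on $\cM$. Their intersection graph
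is connected, because $\cM$ is. From any point of one ball, the process jumps with density at least
$A^{-1}$ into that ball and into each neighboring ball. Every ball has volume at least $c$ in $\cM$.
Following a sequence of $m_0$ balls, with repetitions allowed, gives the first claim. Each step jumps
with probability at least $c$, so $\law(X_{j+1})\le A\vol+(1-c)\law(X_j)$. Induction gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
By the area formula, $\Phi(u)$ has density $1/(|B|J(\nabla f(u)))$ on $\Phi(B)$. By
\eqref{eq:chartfacts}, the acceptance probability is at most one, and $\Phi(B)$ contains every
$y\in\cM$ with $K(y-x)>0$. The Jacobians cancel, which leaves
\[
 Q(x,dy)=q(x,y)\vol(dy)+(1-a(x))\delta_x(dy),\qquad q(x,y)=\frac{K(y-x)w(y)}{2|B|},
\]
with $a(x)=\int q(x,\cdot)$. The function $w(x)q(x,y)$ is symmetric, so $Q$ is reversible for $\nu$.

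The chain $Q$ satisfies~\eqref{eq:process}. By Lemma~\ref{lem:doeblin},
$Q^{m_0}=c\nu+(1-c)R$ for a Markov kernel $R$. This kernel preserves $\nu$, so it does not increase
the $L^1(\nu)$ norm or the supremum norm. Since $\nu$ is comparable to $\vol$, every bounded $\varphi$
with $\nu\varphi=0$ satisfies
\begin{equation}\label{eq:mix}
 \|Q^m\varphi\|_1\le Ce^{-cm}\|\varphi\|_1,\qquad\|Q^m\varphi\|_\infty\le Ce^{-cm}\|\varphi\|_\infty .
\end{equation}
The second inequality gives the bound in total variation.
\end{proof}

The next theorem turns a one-step error in a weak norm into an almost sure bound for a coupling.

\begin{theorem}\label{thm:stability}
Let $0<\varepsilon\le1/2$. Assume~\eqref{eq:process}, and assume that almost surely
\begin{equation}\label{eq:weak}
 \Big|\int\varphi\,\big(\hat q_j-q(X_j,\cdot)\big)\Big|\le A\varepsilon\|\varphi\|_{1,1}
 \qquad\text{for all $j$ and all Lipschitz }\varphi .
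\end{equation}
Then $W_\infty(\law(X_N),\nu)\le C\varepsilon$ for all $N\ge C\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
\emph{Step 1: decay in $\|\cdot\|_{1,1}$.}
Let $\varphi$ be Lipschitz with $\nu\varphi=0$, and put $\varphi_m=Q^m\varphi$. By~\eqref{eq:mix},
$\varphi=\sum_{m\ge0}Q^m(I-Q)\varphi$, and
\[
 \|\varphi\|_1\le C\|(I-Q)\varphi\|_1\le C\iint_{|x-y|<\rho}|\varphi(x)-\varphi(y)|
 \le C\|\nabla\varphi\|_1 .
\]
For the last inequality, note that each such pair lies in the tangent chart at one of the $m_0$ centers
from Lemma~\ref{lem:doeblin}. In each chart we apply the $L^1$ Poincar\'e inequality on a Euclidean ball.

The function $q$ is Lipschitz and $c\le a\le1$. Differentiating
$Q\psi=(1-a)\psi+\int q(\cdot,y)\psi(y)$ therefore gives
$\|\nabla Q\psi\|_1\le(1-c)\|\nabla\psi\|_1+C\|\psi\|_1$. Iterating and using~\eqref{eq:mix}, we obtain
\begin{equation}\label{eq:decay}
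 \|\varphi_m\|_{1,1}\le Ce^{-cm}\|\nabla\varphi\|_1 .
\end{equation}

\emph{Step 2: telescoping.}
Write $\psi_j=\varphi_{N-1-j}$. Then
\[
 \E\varphi(X_N)-\varphi_N(X_0)=\sum_{j<N}\E\big[\psi_j(X_{j+1})-Q\psi_j(X_j)\big]
 =\sum_{j<N}\E\int\big(\psi_j-\psi_j(X_j)\big)\big(\hat q_j-q(X_j,\cdot)\big).
\]
By~\eqref{eq:weak} and Lemma~\ref{lem:doeblin}, the $j$th term is at most
\[
 C\varepsilon\big(\|\psi_j\|_{1,1}+\E|\psi_j(X_j)|\big)
 \le C\varepsilon\big(\|\psi_j\|_{1,1}+(1-c)^j\|\psi_j\|_\infty\big)
\]
in absolute value. Put $\pi=\law(X_N)$ and sum over $j$, using \eqref{eq:mix} and~\eqref{eq:decay}.
After subtracting the mean, we find that every Lipschitz $\varphi$ satisfies
\begin{equation}\label{eq:negative}
 |\pi\varphi-\nu\varphi|\le C\varepsilon\|\nabla\varphi\|_1+Ce^{-cN}\|\varphi\|_\infty .
\end{equation}

\emph{Step 3: coupling.}
For $S\subset\cM$ let $S^t=\{y\in\cM:\dist(y,S)\le t\}$. We use the theorem of
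\citet{strassen1965}: if $\pi(S)\le\nu(S^t)$ for all closed $S$, then $W_\infty(\pi,\nu)\le t$. It
suffices to consider nonempty $S$ with $S^t\ne\cM$.

Put $Z=S^t\setminus S$ and $\varphi=(1-\dist(\cdot,S)/t)_+$. The gradient of $\varphi$ vanishes almost
everywhere outside $Z$, so $\|\nabla\varphi\|_1\le C\nu(Z)/t$. For $N\ge m_0$, Lemma~\ref{lem:doeblin}
gives $\pi\ge c_0\nu$ for a constant $c_0\in(0,1]$. Therefore
\[
 \pi(S)-\nu(S^t)=\pi\varphi-\nu\varphi-\int_Z\varphi\,d\pi-\int_Z(1-\varphi)\,d\nu
 \le\Big(\frac{C\varepsilon}t-c_0\Big)\nu(Z)+Ce^{-cN}.
\]
Choose $t=2C\varepsilon/c_0$. By connectedness, some $y\in\cM$ has $\dist(y,S)=t/2$. Then
$\cM\cap B(y,t/2)\subset Z$, so $\nu(Z)\ge c\varepsilon^n$. The right side is nonpositive once
$N\ge C\log(1/\varepsilon)$.
\end{proof}

\subsection{Proofs for Theorem~\ref{thm:ts} and Example~\ref{ex:ts}}\label{app:ts}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
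Put $\theta=\sigma^2/\lambda$, $T=T(r)$ and $V=\dist^2$. Since $\mathsf W\le1$, we may assume that
$\theta$, $\lambda$ and $\lambda E$ are small. Then $\sigma$ is small as well. On $T$,
Lemma~\ref{lem:denoiser} gives
\[
 \lambda s(x)=-\frac{x-P(x)}\theta+e(x),\qquad|e|\le\lambda E+C\lambda+C\sigma\sqrt V/\theta .
\]
Let $\cL=\Delta+\lambda s\cdot\nabla$. The map $P$ is $C^3$ near $\overline T$, and
$\nabla V=2(x-P(x))$. Hence $\cL V\le C-V/\theta$ on $T$.

The drift is bounded on $T$, so stationarity and It\^o's formula give $\int_T\cL g\,d\pi=0$ for
$g\in C_c^2(T)$. This identity extends to $g=h(V)\,\psi\circ P$, where $\psi\in C^2(\cM)$,
$h\in C^2[0,r^2]$ and $h(r^2)=h'(r^2)=0$. Indeed, we may cut off $h''$ continuously near $r^2$, integrate
twice from $r^2$, and use dominated convergence.

\emph{Concentration.} For $g=(r^2-V)^2$ we have $\cL g\ge2(r^2-V)(V/\theta-C)$. Integration gives
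\begin{equation}\label{eq:inner}
 \int_{\{V\le r^2/2\}}V\,d\pi\le C\theta .
\end{equation}
Now fix a nonincreasing $h\in C^2[0,r^2]$ with $h=1$ on $[0,r^2/4]$ and $h(t)=(1-t/r^2)^2$ on
$[r^2/2,r^2]$. For small $\theta$ we have $\cL V\le0$ wherever $h'(V)\ne0$. So, on $T$,
\[
 \cL(h(V))=h'(V)\cL V+4Vh''(V)\ge-C\one_{\{r^2/4\le V\le r^2/2\}}+c\one_{\{V>r^2/2\}} .
\]
The left side has integral zero, and its negative part has integral $O(\theta)$ by~\eqref{eq:inner}.
It follows that
\begin{equation}\label{eq:shell}
 \int_T|\cL(h(V))|\,d\pi+\int_TV\,d\pi\le C\theta .
\end{equation}

\emph{Identification of the limit.} Let $|\varphi(x)-\varphi(y)|\le\min\{1,|x-y|\}$ and
$\nu_\cM\varphi=0$, so that $|\varphi|\le1$. On a compact connected manifold, $\Delta_\cM\psi=\varphi$
has a mean-zero solution. By the Schauder estimates \citep[Chapter~6]{gt}, its $C^2$ norm is at most
$C$ times the Lipschitz norm of $\varphi$.

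The function $\tilde\psi=\psi\circ P$ is constant on normal fibers. Hence
$\nabla V\cdot\nabla\tilde\psi=0$ on $T$, and $\Delta\tilde\psi=\Delta_\cM\psi$ on $\cM$.
Differentiating $\tilde\psi=\tilde\psi\circ P$ gives
\[
 \Delta\tilde\psi(x)=\sum_i\nabla^2\tilde\psi(P(x))[\partial_iP(x),\partial_iP(x)]
 +\nabla\tilde\psi(P(x))\cdot\Delta P(x).
\]
Compare this with the same formula at $P(x)$. Since $P\in C^3$, we get
$|\Delta\tilde\psi-\varphi\circ P|\le C\sqrt V$. Consequently
\[
 \big|\cL(h(V)\tilde\psi)-h(V)\,\varphi\circ P\big|\le C\big(\sqrt V+|e|+|\cL(h(V))|\big).
\]
Integrating over $T$ and using~\eqref{eq:shell} yields
\[
 \Big|\int_Th(V)\,\varphi\circ P\,d\pi\Big|\le C\big(\sqrt\theta+\lambda E+\lambda+\sigma/\sqrt\theta\big).
\]
On $T$ we have $|\varphi-h(V)\,\varphi\circ P|\le C\sqrt V$. So this integral differs from $\pi\varphi$
by at most $C\sqrt\theta+\pi(T^c)$. Since $\sigma/\sqrt\theta=\sqrt\lambda$, Kantorovich duality
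finishes the proof.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:ts}]
We have $|\nabla U|\le a\dist\,(1+\dist/2)\one_{\{\dist>\sigma^{1-\alpha/4}\}}$. The relative bound follows
from Lemma~\ref{lem:denoiser}, and the $L^p$ bound from Gaussian tails. With $\theta=\sigma^{2-\alpha}$,
the stationary density is proportional to $p_\sigma^\lambda e^{-U/\theta}$. Since $\lambda\log\sigma\to0$,
Lemma~\ref{lem:denoiser} gives $p_\sigma^\lambda=(1+o(1))e^{-\dist^2/2\theta}$ on $T(r_0)$. The same
expression is an upper bound everywhere, because $p_\sigma\le(2\pi\sigma^2)^{-1}e^{-\dist^2/2\sigma^2}$.
Substitute $x=(1+\sqrt\theta\,\zeta)\omega$ with $\omega\in\cM$. As $\sigma^{1-\alpha/4}=o(\sqrt\theta)$,
the rescaled density tends to $e^{-(1+a\sin\omega_1)\zeta^2/2}$. It is dominated by
$C(1+|\zeta|)e^{-\zeta^2/4}$. Integrating in $\zeta$ gives the stated limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

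Put $\kappa'=(1+\kappa)/2$ and $h=\sqrt\varepsilon$. By~\eqref{eq:relative} and
Lemma~\ref{lem:denoiser}, for small $\varepsilon$ and $z\in T(r)$,
\begin{equation}\label{eq:contract}
 |D(z)-P(z)|\le\kappa\dist(z)+2|D^*(z)-P(z)|+\sigma^2E\le\kappa'\dist(z)+C_0\varepsilon .
\end{equation}
Choose
\[
 \gamma=\min\Big\{\frac{1-\kappa'}2,\frac1{4n}\Big\},\qquad\rho=\frac{\min\{r,\gamma/L\}}{12},\qquad
 C_1=1+\frac{2C_0}{1-\kappa'} .
\]
We will show that every state of the walk is $C_1\varepsilon$-accurate.

\paragraph{Initialization.}
By~\eqref{eq:contract}, $\dist(D(z))\le\kappa'\dist(z)+C_0\varepsilon$. The iterates of $D$ from $x_0$
therefore stay in $T(r)$. After $C\log(1/\varepsilon)$ calls they reach a point $\hat x$ within
$C_1\varepsilon$ of $x=P(\hat x)$.

Fix a finite set of frames that approximates every frame columnwise within $\gamma_1$. From it choose
$F$ minimizing $\max_i|D(z_i)-z_i|$, where $z_i=\hat x+hF_i$. By \eqref{eq:dist}
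and~\eqref{eq:contract}, every frame satisfies
\[
 (1-\kappa')h|\Pi_x^\perp F_i|-C\varepsilon\le|D(z_i)-z_i|\le2h|\Pi_x^\perp F_i|+C\varepsilon .
\]
So the minimizer has $\angle(F,x)\le C(\gamma_1+h)$. This is at most $\gamma/4$ if the constant
$\gamma_1$ and $\varepsilon$ are small.

\paragraph{The local solver.}
Take a $C_1\varepsilon$-accurate state and $|u|\le3\rho$. Iterate
\[
 \zeta_0=0,\qquad\zeta_{i+1}=\Pi_F^\perp\big(D(\hat x+Fu+\zeta_i)-\hat x\big).
\]
The initial error is $|f(u)|\le2C_1\varepsilon+3\gamma\rho\le\rho$. Lemma~\ref{lem:proj}
and~\eqref{eq:contract} give
\[
 |\zeta_{i+1}-f(u)|\le(\kappa'+\gamma)|\zeta_i-f(u)|+C_0\varepsilon .
\]
By induction the error stays at most $\rho$, and all queries lie in $T(r)$. Let $\hat f(u)$ be the
iterate after $\lceil C\log(1/\varepsilon)\rceil$ steps. Given the state, $\hat f$ is one fixed Borel
function, and
\begin{equation}\label{eq:fhat}
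 |\hat f(u)-f(u)|\le C_1\varepsilon\qquad(|u|\le3\rho).
\end{equation}
Write $\partial_i^hg(u)=(g(u+he_i)-g(u-he_i))/2h$. For $u\in B$, let $\hat G(u)$ have columns
$\partial_i^h\hat f(u)$. Then
\begin{equation}\label{eq:Ghat}
 \|\hat G(u)-\nabla f(u)\|\le C(h+\varepsilon/h)\le C\sqrt\varepsilon .
\end{equation}
By \eqref{eq:newframe}, \eqref{eq:fhat} and~\eqref{eq:Ghat}, an accepted state is again
$C_1\varepsilon$-accurate. Each step of the walk uses $C\log(1/\varepsilon)$ calls.

\paragraph{The one-step error.}
Condition on the past, and let $x=X_j$ be the current anchor. Since $J(\hat G)\le2$, the anchor jumps with
density
\[
 \hat q_j(\Phi(u))=\frac{K(\hat y-\hat x)\,w(\hat y)\,J(\hat G(u))}{2|B|\,J(\nabla f(u))}\quad(u\in B),
 \qquad\hat q_j=0\ \text{ off }\Phi(B).
\]
This is bounded above. If $|\Phi(u)-x|\le\rho/2$, then $K(\hat y-\hat x)\ge1/4$. So \eqref{eq:process} holds.

To verify~\eqref{eq:weak}, change variables:
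\[
 2|B|\int\varphi\,\big(\hat q_j-q(x,\cdot)\big)
 =\int_B\varphi(\Phi)\Big[K(\hat y-\hat x)w(\hat y)J(\hat G)-K(\Phi-x)w(\Phi)J(\nabla f)\Big]du .
\]
Replacing $K(\hat y-\hat x)w(\hat y)$ by $K(\Phi-x)w(\Phi)$ changes the integral by at most
$C\varepsilon\|\varphi\|_1$. The function $J$ is smooth, so \eqref{eq:Ghat} gives
\[
 J(\hat G)-J(\nabla f)=\langle\nabla J(\nabla f),\hat G-\nabla f\rangle+O(\varepsilon).
\]
It remains to bound $\int\langle\Psi,\hat G-\nabla f\rangle\,du$, where
\[
 \Psi=\varphi(\Phi)\,K(\Phi-x)\,w(\Phi)\,\nabla J(\nabla f).
\]
This matrix field vanishes for $|u|>\rho+C_1\varepsilon$. Extended by zero, it is Lipschitz on $\R^n$, and
$\|\nabla\Psi\|_{L^1}\le C\|\varphi\|_{1,1}$. Let $\Psi_i$ be its $i$th column. Split the $i$th column of
$\hat G-\nabla f$ as $\partial_i^h(\hat f-f)+(\partial_i^hf-\partial_if)$.

For the first part, summation by parts and~\eqref{eq:fhat} give
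\[
 \Big|\int\langle\Psi_i,\partial_i^h(\hat f-f)\rangle\Big|
 =\Big|\int\langle\partial_i^h\Psi_i,\hat f-f\rangle\Big|\le C\varepsilon\|\nabla\Psi\|_{L^1}.
\]
For the second, put $g=\partial_if$, which is $L$-Lipschitz. Then
\[
 \partial_i^hf(u)-\partial_if(u)=\frac1{2h}\int_0^h\big[g(u+te_i)+g(u-te_i)-2g(u)\big]dt .
\]
The integral of the bracket against $\Psi_i$ equals
\[
 -\int\big\langle\Psi_i(u+te_i)-\Psi_i(u),\ g(u+te_i)-g(u)\big\rangle\,du .
\]
Its absolute value is at most $Ct^2\|\nabla\Psi\|_{L^1}\le C\varepsilon\|\nabla\Psi\|_{L^1}$. This
proves~\eqref{eq:weak}.

Take $N=\lceil C\log(1/\varepsilon)\rceil$. Theorem~\ref{thm:stability} gives
$W_\infty(\law(X_N),\nu)\le C\varepsilon$. The output is always within $C_1\varepsilon$ of $X_N$, so
part~1 follows.

\paragraph{Lower bounds.}
Let $\mu_0$ be uniform on the unit sphere $\mathbb S^n\subset\R^{n+1}\subset\R^d$. Let $s_0$ be its exact
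score, and take $x_0\in\mathbb S^n$. For each part we exhibit a second data distribution for which
$(s_0,x_0)$ is a valid input. The algorithm has the same output law on both instances. On one of them,
its error is thus at least half the distance between the two targets.

For part 2, translate $\mu_0$ by $be_1$, where $b=c\sigma^2E<r$. The new score is $s_0(z-be_1)$. By
Lemma~\ref{lem:denoiser}, it differs from $s_0(z)$ by at most $Cb/\sigma^2\le E$ on the translated tube.
The two uniform distributions have $W_1$ distance $b$.

For part 3, use the distribution proportional to $e^{bx_1}\mu_0$, where $b=c\min\{1,E\}$. Completing the
square shows that its score is $be_1+s_0(z+\sigma^2be_1)$. By Lemma~\ref{lem:denoiser}, this differs from
$s_0(z)$ by at most $Cb\le E$ on $T(r)$. The means of the two distributions differ by at least $cb$. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}\label{app:lp}

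\subsubsection*{Below the threshold}

Equip the polynomials of degree at most $k-1$ on $\R^n$ with the $L^2$ inner product of the uniform
probability measure on $B^n(0,1)$. Let $\Gamma$ be their reproducing kernel, and let $\Lambda\ge1$ bound
$|\Gamma|$ on $B^n(0,2)\times B^n(0,1)$. Choose
\[
 \gamma=\min\Big\{\frac1{4n},\frac1{100\Lambda}\Big\},\qquad\gamma_1=\frac\gamma{60n},\qquad
 \rho=\frac{\min\{\tau,\gamma/L\}}{12}.
\]
Let $\ell$ be the largest number of the form $2^j\sigma$, with $j\ge0$ an integer, such that
$L(2\ell)^k\le\gamma\sigma$. For small $\sigma$ it exists and is of order $\sigma^{1/k}$. Put
$\beta=(\sigma E)^p$, so that $\eta=\beta\sigma^{-1/k}+\sigma^{1-1/k}$.

\paragraph{Bad queries and bad points.}
Define
\[
 \cB=\{z:\dist(z)\le\sigma,\ |D(z)-P(z)|>\gamma_1\sigma\}.
\]
On $\cB$, Lemma~\ref{lem:denoiser} gives $|s-s^*|\ge\gamma_1/(2\sigma)$ and $p_\sigma\ge c\sigma^{n-d}$.
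By Markov's inequality,
\begin{equation}\label{eq:badset}
 \Leb(\cB)\le C\beta\sigma^{d-n}.
\end{equation}
For $\sigma\le t\le\ell$, let $V_t$ be the Lebesgue measure of $B^n(0,t)\times B^{d-n}(0,\sigma/2)$, and put
\[
 \Bad_t=\{y\in\cM:\Leb(\cB\cap B(y,4t))>\gamma V_t\}.
\]
Fubini's theorem gives $\int_\cM\Leb(\cB\cap B(y,4t))\vol(dy)\le Ct^n\Leb(\cB)$. Hence
\begin{equation}\label{eq:badpoints}
 \vol(\Bad_t)\le C\beta .
\end{equation}

\paragraph{One local fit.}
Fix a $(\sigma/8)$-accurate state. Let $|u_0|\le2\rho$ and $\sigma\le t\le\ell$. Let $g$ be a polynomial
of degree at most $k-1$ with values in $\ker F^\top$. A \emph{fit on $B^n(u_0,t)$} makes
$m_1=\lceil C\log(1/\sigma)\rceil$ independent queries
\[
 z_i=\hat x+Fu_i+g(u_i)+\xi_i .
\]
Here $u_i$ is uniform in $B^n(u_0,t)$, and $\xi_i$ is independent and uniform in the ball of radius
$\sigma/2$ in $\ker F^\top$. Let $R_i$ be the projection of $\Pi_F^\perp(D(z_i)-\hat x)-g(u_i)$ onto the
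closed ball of radius $\sigma$ about the origin. The fit replaces $g$ by the polynomial
\[
 g^+(u)=g(u)+\frac1{m_1}\sum_{i=1}^{m_1}\Gamma\Big(\frac{u-u_0}t,\frac{u_i-u_0}t\Big)R_i .
\]

\begin{lemma}\label{lem:fit}
Suppose that $|g-f|\le\sigma/2$ on $B^n(u_0,t)$, and that some point of $\cM\setminus\Bad_t$ is within
distance $t$ of $\Phi(u_0)$. Then, with probability at least $1-\sigma^2$,
\[
 |g^+-f|\le\sigma/8\ \text{ on }B^n(u_0,2t),\qquad\|\nabla g^+(u_0)-\nabla f(u_0)\|\le C\sigma/t .
\]
\end{lemma}

\begin{proof}
We have $|z_i-\Phi(u_i)|\le\sigma$. So $z_i$ is uniform on a subset of $B(\Phi(u_0),3t)$ of measure $V_t$.
By hypothesis it falls in $\cB$ with probability at most $\gamma$.

The vector $(f-g)(u_i)$ lies in the ball of radius $\sigma$, so projecting onto that ball does not increase
the distance to it. If $z_i\notin\cB$, Lemma~\ref{lem:proj} therefore gives
$|R_i-(f-g)(u_i)|\le2\gamma\sigma$. In all cases this distance is at most $2\sigma$. Its expectation is
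thus at most $4\gamma\sigma$.

Let $\bar f$ be the Taylor polynomial of $f$ of degree $k-1$ at $u_0$. By the choice of $\ell$,
$|f-\bar f|\le\gamma\sigma$ on $B^n(u_0,2t)$. The kernel reproduces $\bar f-g$, so on this ball
\[
 |\E g^+-\bar f|\le\Lambda\,\E|R_1-(\bar f-g)(u_1)|\le5\Lambda\gamma\sigma,\qquad
 |\E g^+-f|\le6\Lambda\gamma\sigma\le\sigma/16 .
\]
In the variable $(u-u_0)/t$, each of the boundedly many coefficients of $g^+-g$ is an average of $m_1$
independent terms bounded by $C\sigma$. By Hoeffding's inequality, $|g^+-\E g^+|\le\sigma/16$ on the whole
ball with probability at least $1-\sigma^2$. This proves the first bound. The second follows from
equivalence of norms on polynomials, applied to $g^+-\bar f$, since $\nabla\bar f(u_0)=\nabla f(u_0)$.
\end{proof}

\paragraph{The local solver.}
Given $u\in B$, start from $g=0$. By~\eqref{eq:chartfacts}, $|f|\le\sigma/4+\gamma\sigma\le\sigma/2$ on
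$B^n(0,\sigma)$. First fit on $B^n(0,t)$ for $t=\sigma,2\sigma,4\sigma,\dots,\ell$. Then fit on
$B^n(iu/m_2,\ell)$ for $i=1,\dots,m_2$, where $m_2=\lceil2\rho/\ell\rceil$. Return $\hat f(u)=g(u)$ and
$\hat G=\nabla g(u)$. This takes at most $C\sigma^{-1/k}\log(1/\sigma)$ oracle calls.

Each ball in this sequence is contained in the double of the previous one. The anchor $x$ is within
$\sigma$ of $\Phi(0)$. Suppose that
\begin{equation}\label{eq:good}
 x\notin\Bad_t\ \text{ for }t=\sigma,2\sigma,\dots,\ell,\qquad
 \Phi(iu/m_2)\notin\Bad_\ell\ \text{ for }i=1,\dots,m_2 .
\end{equation}
Then Lemma~\ref{lem:fit} applies inductively. Except with probability $C\sigma^{2-1/k}$, we get
\begin{equation}\label{eq:solved}
 |\hat f(u)-f(u)|\le\sigma/8,\qquad\|\hat G-\nabla f(u)\|\le C\sigma^{1-1/k}.
\end{equation}
In that case the proposed state is $(\sigma/8)$-accurate, by~\eqref{eq:newframe}. The acceptance
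probability is within $C\sigma^{1-1/k}$ of that of an exact step.

\paragraph{Initialization.}
Put $\hat x=x_0$. Fix a finite set of frames that approximates every frame columnwise within $\gamma_1$.
For each frame and each column, query $z_i=x_0+\frac\sigma2F_i+\xi_i$, with $\xi_i$ uniform in
$B^d(0,\gamma_1\sigma)$. Choose the frame minimizing $\max_i|D(z_i)-z_i|$.

Averaged over $x_0\sim\mudata$, each query has density at most $C\sigma^{n-d}$. By~\eqref{eq:badset}, all
queries avoid $\cB$ except with probability $C\beta$. On this event, \eqref{eq:dist} gives
\[
 \Big||D(z_i)-z_i|-\tfrac\sigma2|\Pi_{x_0}^\perp F_i|\Big|\le3\gamma_1\sigma .
\]
The minimizer then has $\max_i|\Pi_{x_0}^\perp F_i|\le13\gamma_1$, so
$\angle(F,x_0)\le13\sqrt n\,\gamma_1\le\gamma/4$.

\paragraph{Coupling with the exact chain.}
Put $Y_0=x_0$. At each step, let $Y_j$ take an exact step from the current state of the walk. It uses the
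same proposal $u$ and the same uniform variable for acceptance as the walk. Declare a \emph{failure} if the
initial state is inaccurate, if \eqref{eq:solved} is violated, or if the two acceptance decisions differ. In
all steps after a failure, $Y$ moves by $Q$ with fresh randomness. By Proposition~\ref{prop:exact}, $(Y_j)$
is a Markov chain with kernel $Q$. Since $\mudata\le C\nu$ and $\nu$ is invariant, $\law(Y_j)\le C\nu$ for
every $j$.

Before a failure, the state is $(\sigma/8)$-accurate with anchor $Y_j$. Condition on such a past, with
$Y_j=x$. The point $\Phi(iu/m_2)$ has density at most $C(i/m_2)^{-n}$ on $\cM$. It lies in $B(x,Ci/m_2)$,
because $\sigma\le C/m_2$. By~\eqref{eq:good}, the probability of a failure in the next step is at most
\[
 b(x)=\sum_{t=\sigma,2\sigma,\dots,\ell}\one_{\Bad_t}(x)
 +C\sum_{i=1}^{m_2}\Big(\frac i{m_2}\Big)^{-n}\vol\big(\Bad_\ell\cap B(x,Ci/m_2)\big)+C\sigma^{1-1/k}.
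\]
This bound depends on the past only through $x$. By Fubini's theorem and~\eqref{eq:badpoints},
\[
 \int b\,d\nu\le C\beta\big(\log(1/\sigma)+m_2\big)+C\sigma^{1-1/k}\le C\eta .
\]
So a failure occurs within $N$ steps with probability at most $C\beta+\sum_{j<N}\E\,b(Y_j)\le CN\eta$.
Without a failure, the output is within $\sigma$ of $Y_N$. For each $x_0$, the law of $Y_N$ given $x_0$ is
within $Ce^{-cN}$ of $\nu$ in total variation. Therefore
\[
 \E_{x_0}\mathsf W(\pi_{x_0},\nu)\le CN\eta+\sigma+Ce^{-cN}.
\]
Take $N=\lceil C\log(1/\eta)\rceil$, which is at most $C\log(1/\sigma)$. This proves part~1.

\subsubsection*{Above the threshold}

\paragraph{Two manifolds and one oracle.}
Let $\chi$ be the convolution of $t\mapsto a\,t_+^k$ with a smooth probability density supported in
$[0,\sigma]$. Then $\chi=0$ on $(-\infty,0]$ and $\chi(t)\ge a(t-\sigma)_+^k$. On $[-1,1]$, the derivatives
of $\chi$ up to order $k$ are bounded by $a\,k!$. Let $\omega$ be uniform on $\mathbb S^n\subset\R^d$, and put
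\[
 X^{(0)}=\omega,\qquad X^{(1)}=(1+\chi(\omega_1))\,\omega .
\]
Write $\mu_i$ for the law of $X^{(i)}$, $\cM_i$ for its support, $p_i$ for its smoothed density, and
$s_i=\nabla\log p_i$. Fix $a\le1/k!$ small, independently of $\sigma$. Then $\cM_1$ is a small $C^k$
perturbation of the sphere, uniformly in $\sigma$, and both measures lie in $\cP_k$. A constant fraction of
$\cM_1$ is at constant distance from $\cM_0$, so $\mathsf W(\nu_{\cM_0},\nu_{\cM_1})\ge c$.

We claim that $s=\nabla\log(p_0+p_1)$ satisfies
\begin{equation}\label{eq:both}
 \|s-s_i\|_{L^p(p_i)}\le C\sigma^{-1+1/(kp)}\qquad(i=0,1).
\end{equation}
This implies part~2. The two measures agree on $\{x_1<0\}$, which has mass $1/2$ under each. When all $m$
samples fall there, the input of the rule has the same law in both instances. By the triangle inequality,
the two expected errors sum to at least $2^{-m}\mathsf W(\nu_{\cM_0},\nu_{\cM_1})$.

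\paragraph{Proof of~\eqref{eq:both}.}
Fix $i$, $\omega$ and $\xi\in\R^d$. Put $x=X^{(i)}$ and $z=x+\sigma\xi$. Let $\phi_\sigma$ be the density of
$\mathcal N(0,\sigma^2I)$. For either choice $\varrho=\mu_{1-i}$ or $\varrho=\mu_{1-i}-\mu_i$,
\begin{equation}\label{eq:mixture}
 s(z)-s_i(z)=\frac1{p_0(z)+p_1(z)}\int\Big(\frac{y-z}{\sigma^2}-s_i(z)\Big)\phi_\sigma(z-y)\,\varrho(dy),
\end{equation}
because the same integral against $\mu_i$ vanishes. In both cases $|\varrho|\le\mu_0+\mu_1$.

If $\omega_1<0$, take $\varrho=\mu_{1-i}-\mu_i$. Its support lies in $\{y_1\ge0\}$, at distance at least
$R:=|\omega_1|$ from $x$. If $\omega_1\ge0$, take $\varrho=\mu_{1-i}$. Its support is at distance at least
$R:=\chi(\omega_1)/2$ from $x$. This is immediate for $i=1$. For $i=0$ it holds because $\chi$ is
$1$-Lipschitz on $[-1,1]$, so that for all $\omega'\in\mathbb S^n$,
\[
 |(1+\chi(\omega_1'))\omega'-\omega|\ge\max\{\chi(\omega_1'),|\omega'-\omega|\}\ge\chi(\omega_1)/2 .
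\]

Let $\mu'$ be $\mu_i$ or $(\mu_0+\mu_1)/2$. Let $\E'$ denote expectation over $y$ under the posterior of
$\mu'$ given $z$, and put $\xi'=(z-y)/\sigma$. Every ball of radius $t$ has $\mu'$-mass at most $Ct^n$, and
$\mu'(B(x,\sigma))\ge c\sigma^n$. Hence
\[
 \E'e^{|\xi'|^2/4}=\frac{\int e^{-|z-y|^2/4\sigma^2}\mu'(dy)}{\int e^{-|z-y|^2/2\sigma^2}\mu'(dy)}
 \le Ce^{(1+|\xi|)^2/2}.
\]
Jensen's inequality gives $\E'|\xi'|^2\le C(1+|\xi|)^2$. For $\mu'=\mu_i$, this yields
$\sigma|s_i(z)|\le C(1+|\xi|)$.

On the support of $\varrho$ we have $R\le|y-x|\le\sigma(|\xi|+|\xi'|)$, and therefore
\[
 1\le(1+|\xi|+|\xi'|)\min\{1,\sigma/R\}.
\]
Insert this factor in~\eqref{eq:mixture} and apply the moment bound with $\mu'=(\mu_0+\mu_1)/2$. We obtain
\[
 \sigma|s(z)-s_i(z)|\le C(1+|\xi|)^2\min\{1,\sigma/R\}.
\]

Now let $\xi$ be standard Gaussian and independent of $\omega$, so that $z$ has density $p_i$. We have
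$R\ge c|\omega_1|^k$ whenever $|\omega_1|\ge2\sigma$. Also, $\omega_1$ has a bounded density on
$[-1/2,1/2]$. Since $p\ge1$ and $k\ge2$,
\[
 \sigma^p\|s-s_i\|_{L^p(p_i)}^p\le C\,\E\min\{1,\sigma/R\}
 \le C\sigma+C\int_0^{1/2}\min\{1,\sigma t^{-k}\}\,dt\le C\sigma^{1/k}.
\]
This is~\eqref{eq:both}, and the proof of Theorem~\ref{thm:lp} is complete. \qed

\end{document}
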